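# THE DEFICIENCY DISTANCE BETWEEN UNLABELLED MULTINOMIAL AND NORMAL EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multinomial experiment with $n$ observations and $m$ cells is compared with its variance-stabilized normal approximation after the cell labels are removed from both. If every expected count is at least $\lambda$, the deficiency distance is at most an absolute constant times $(\log^7 n/\lambda)^{1/4}$. On the set of probability vectors with ratios bounded by a fixed $R>1$, this order is attained when $m\ge n^{3/4}$, until the distance reaches a constant. On that set the unlabelled experiments are therefore asymptotically equivalent if and only if $m=o(n/\log^7 n)$. The known bounds for labelled experiments require $m=o(\sqrt n)$. The kernel moves each count according to an empirical Bayes rule, and its error is bounded by an entropy inequality for unlabelled samples.

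*Key words and phrases.* Deficiency distance, multinomial distribution, symmetric functionals, permutation mixtures, empirical Bayes.

## 1. Introduction

Let $\mathcal P=\{\mathbb P_\theta\}$ and $\mathcal Q=\{\mathbb Q_\theta\}$ be experiments with the same parameter set. The deficiency $\delta(\mathcal P,\mathcal Q)$ of Le Cam (1964) is the infimum, over Markov kernels $K$, of the total-variation error $\sup_\theta\|\mathbb P_\theta K-\mathbb Q_\theta\|$. The distance $\Delta$ is the maximum of the deficiencies in the two directions. Any procedure can be carried from one experiment to the other at a cost of $\Delta$ in risk, for losses with values in $[0,1]$.

Here $\mathcal P$ observes a multinomial vector $\mathcal M(n,\theta)$ with $m$ cells, and $\mathcal Q$ observes independent variables

$$Y_i\sim\mathcal N\big(2\sqrt{n\theta_i},\,1\big),\qquad i=1,\dots,m.$$

On $\Theta_R=\{\theta:\max\theta_i\le R\min\theta_i\}$, Carter (2002) proved that $\Delta(\mathcal P,\mathcal Q)\le C_R\,m\log m/\sqrt n$. Ouimet (2021) gave a proof without the logarithm; see also Brown, Carter, Low and Zhang (2004). Carter pointed out that the slow permitted growth of $m$ is the weakness of the result. Ray and Schmidt-Hieber (2018) found a lower bound of the corresponding order for density estimation.

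Many of the questions asked about a large multinomial do not involve the names of the cells. Examples are estimating the entropy, testing uniformity and estimating the sorted probabilities. For minimax purposes such questions need only the multiset of counts, the frequencies of frequencies of Good (1953). Their theory has been developed separately in the two models, with similar tools: compare Cai and Low (2011) with Wu and Yang (2016). Much of its interest lies in the range $m\gg\sqrt n$, where the bounds above give no connection between the models.

Let $\mathcal P^\circ$ and $\mathcal Q^\circ$ be the experiments that observe only the multiset of the $m$ coordinates.

**THEOREM 1.** *Let $n\ge2$, and let the parameter set consist of probability vectors with $n\min_i\theta_i\ge\lambda>0$. For an absolute constant $C$,*

$$\Delta(\mathcal P^\circ,\mathcal Q^\circ)\le C\Big(\frac{\log^7n}{\lambda}\Big)^{1/4}.$$

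No bound on the ratios of the probabilities is needed. On $\Theta_R$ one may take $\lambda=n/(Rm)$, and then neither exponent can be improved.

**THEOREM 2.** *Let the parameter set be $\Theta_R$ with $R>1$. There are $c_R>0$ and $n_R$ such that, for $n\ge n_R$ and $m\ge n^{3/4}$,*

$$\delta(\mathcal P^\circ,\mathcal Q^\circ)\ge c_R\min\Big\{1,\Big(\frac{m\log^7n}{n}\Big)^{1/4}\Big\}.$$

**COROLLARY 1.** *On $\Theta_R$ with fixed $R>1$, as $n\to\infty$, $\Delta(\mathcal P^\circ,\mathcal Q^\circ)\to0$ if and only if $m=o(n/\log^7n)$.*

The order of the distance for $m<n^{3/4}$ is not determined here. Theorem 2 needs some lower limit on $m$, because the labelled bound is the smaller one when $m\le n^{1/3}$.

The usual kernel, which adds uniform noise and takes square roots, cannot prove Theorem 1. It leaves a skewness of order $\lambda^{-1/2}$ in each cell. At the uniform $\theta$, the sample skewness detects this once $m\gg\sqrt n$, with or without labels. Our kernel instead uses the other cells to estimate a correction that makes the *sum* of the $m$ marginal densities right. The individual marginals remain wrong, but Section 3 shows that an unlabelled sample can hardly reveal this.

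The exponent 7 arises as follows. On $\Theta_R$ the normal means range over an interval of length about $\sqrt\lambda$. The data can resolve about $\sqrt{\lambda\log n}$ features of their empirical distribution. For a fixed fraction of these features, the information in the two experiments differs by a relative amount $(\log n)^{3/2}/\sqrt\lambda$. Adding in quadrature gives the stated rate.

Teh and Polyanskiy (2023) compared Poisson and normal mixtures through the total variation between pairs of mixtures, which does not supply a kernel. Han and Niles-Weed (2024) and Liang and Han (2025) bounded the divergence between an unlabelled sample and its i.i.d. counterpart. Han, Niles-Weed, Shen and Wu (2025) used information inequalities to compare the associated decision rules. The divergence from the i.i.d. law need not be small in our setting, so Lemma 2 compares two unlabelled samples with each other. The estimation step is related to empirical Bayes estimation of normal means [Jiang and Zhang (2009)], but it must not lose any logarithmic factor. Other borrowed devices are credited where they are used.

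Sections 2–5 prove Theorem 1, Section 6 proves Theorem 2, and Section 7 gives applications. Three calculations are left to the Appendix.

### 1.1. Notation

Write $[f_i]$ for the law of the multiset of independent draws from densities $f_i$. Write $\mathrm{KL}$ for Kullback–Leibler divergence, $H$ for entropy, $I(\cdot\,;\cdot)$ for mutual information, and $\varphi,\Phi$ for the standard normal density and distribution function. Put

$$L=\log n,\qquad \varepsilon=(L^7/\lambda)^{1/4}.$$

Constants $C,c$ are absolute, except in Section 6 and Appendix C, where they may depend on $R$. In proving upper bounds we may assume that $n$ is large and $\varepsilon\le1$.

## 2. Reduction to densities on an interval

### 2.1. Independent counts

Let $\mathcal N_n$ observe independent Poisson counts with means $n\theta_i$. For $m\le n$,

$$\Delta(\mathcal P^\circ,\mathcal N_n^\circ)\le C(m/n)^{1/4}.\tag{2.1}$$

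The argument is that of Low and Zhou (2007). Put $r=\frac12n^{3/4}m^{-1/4}$ and let $n_1\ge n/2$. Thin $\mathcal N_{n_1}$ into two independent halves, form the unbiased estimate $\hat\theta$ from the first, and add Poisson$(r\hat\theta_i)$ counts to the second. Compared with adding Poisson$(r\theta_i)$ counts, this has expected squared Hellinger error at most

$$\sum_i\frac{2r^2E(\hat\theta_i-\theta_i)^2}{n_1\theta_i}=\frac{4r^2m}{n_1^2}.$$

So $\mathcal N_{n_1}$ reproduces $\mathcal N_{n_1+r}$ with error $C(m/n)^{1/4}$. Discarding observations takes $\mathcal P$ to $\mathcal N_{n-r}$, and $\mathcal N_{n+r}$ to $\mathcal P$, except with probability $Cn/r^2$. All these kernels commute with permutations, which proves (2.1).

Since $m/n\le1/\lambda$, Theorem 1 reduces to the following statement.

**PROPOSITION 1.** *Let $n\ge2$ and $m\le n$, with parameter $\nu\in[\lambda,n]^m$. The unlabelled experiments of independent Poisson$(\nu_i)$ variables and of independent $\mathcal N(2\sqrt{\nu_i},1)$ variables are within distance $C\varepsilon$.*

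### 2.2. An expansion in the parameter

Let $N$ be Poisson with mean $\mu^2/4$ and let $U$ be uniform on $[0,1)$. As in Carter (2002), adding $U$ can be undone by rounding. We may therefore observe $y=2\sqrt{N+U}$ in place of $N$. Call its density $p_\mu$, and put $q_\mu(y)=\varphi(y-\mu)$. Under either density, Chernoff's bound gives

$$P\{|y-\mu|>t+2\}\le2e^{-t^2/4}.\tag{2.2}$$

**LEMMA 1.** *Let $\Lambda$ be large, $y\ge\Lambda^{7/2}$ and $\eta=\Lambda^{3/2}/y$. There are polynomials $P_y,P_y^*$ of degree at most $\Lambda$ such that, for all $\mu>0$ and $s=(\mu-y)/\sqrt\Lambda$,*

$$p_\mu(y)-q_\mu(y)=P_y(s)q_\mu(y)+O(e^{-40\Lambda}),$$

$$\int_{-\infty}^y(p_\mu-q_\mu)=\Lambda^{-1/2}P^*_y(s)q_\mu(y)+O(e^{-40\Lambda}).$$

*For $|s|\ge10$ the polynomial terms are also $O(e^{-40\Lambda})$. In both polynomials the coefficient of $s^k$ is $O(\eta\Lambda^{-(k-3)_+/2})$, uniformly in $k$. In $P_y$ the coefficients of $1,s,s^2$ are $O(\eta\Lambda^{-1/2})$, and that of $s^3$ is $\eta/6+O(\eta/y)$.*

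The proof is in Appendix A.

### 2.3. Rescaling

Take $\Lambda=L$ and change variables to $x=\sqrt L(y-\sqrt\lambda)$. The normal density becomes $\phi_\mu$, the density of $\mathcal N(x_\mu,L)$ with $x_\mu=\sqrt L(\mu-\sqrt\lambda)$.

Condition both laws on $[0,D]$, where $D=\lceil4\sqrt{nL}\rceil$. Then mix each with the uniform law on $[0,D]$, giving the latter weight $\tau=n^{-10}$. Call the resulting densities $f^0_\mu$ (normal) and $f^1_\mu$ (Poisson). By (2.2), the experiments change by $O(m\tau)$. The quantity $\eta$ of Lemma 1 becomes

$$\eta(x)=\frac{L^2}{x+\sqrt{\lambda L}},\qquad\text{with}\quad \eta\le L^{-2},\quad\int_0^\infty\eta^2=\varepsilon^2 .$$

Let $h_\mu$ denote any one of the three functions

$$\eta f_\mu^0,\qquad f^1_\mu-f^0_\mu,\qquad x\mapsto\int_0^x(f^1_\mu-f^0_\mu).\tag{2.3}$$

With $s=(x_\mu-x)/L$, Lemma 1 gives

$$h_\mu(x)=\sum_{k\le L}c_k(x)s^k\phi_\mu(x)+O(\tau),\qquad|c_k(x)|\le C\eta(x)L^{-(k-3)_+/2},\tag{2.4}$$

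where the $c_k$ do not depend on $\mu$. For an absolute constant $A$ and $e=0,1$, we also have

$$|h_\mu|\le C\eta f^0_\mu,\qquad f^e_\mu(x)\le Af^e_\mu(x')\quad\text{if }|x-x'|\le2.\tag{2.5}$$

For $|s|\le10$ these follow from Lemma 1 and the form of the normal density. For $|s|>10$ the uniform component dominates. The errors in Lemma 1 and those caused by conditioning are far smaller than $\eta\tau/D$.

## 3. The distance between two unlabelled samples

A relative error $\eta$ in each of $m$ densities can move their product by $\eta\sqrt m$. The next lemma shows that the effect on the multiset is much smaller when the errors are local and sum to zero.

Let $W_j=[j-1,j+1]$ for $1\le j\le D-1$, and let $u_j$ be the uniform density on $W_j$. Let $\chi_j$ be the triangular function on $W_j$ of height one, modified so that $\chi_1=1$ on $[0,1]$ and $\chi_{D-1}=1$ on $[D-1,D]$. Then $\sum_j\chi_j=1$ on $[0,D]$.

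**LEMMA 2.** *Let $D\ge2$ be any integer, and let $f_i,\tilde f_i$, $1\le i\le m$, be densities on $[0,D]$. Put $F_i(x)=\int_0^x(\tilde f_i-f_i)$. Suppose that, for constants $A\ge1$ and $\eta$,*

1. *$f_i(x)\le Af_i(x')$ whenever $|x-x'|\le2$;*
2. *$|\tilde f_i-f_i|\le\eta f_i$ and $|F_i|\le\eta f_i$;*
3. *$\sum_i\tilde f_i=\sum_if_i$.*

*Then $\|[\tilde f_i]-[f_i]\|\le C_A\,\eta\,(D+\log m)^{1/2}$.*

PROOF. Put $g_{ij}=(F_i\chi_j)'$. This function is supported on $W_j$, has integral zero and is bounded by $2\eta f_i$. Also

$$\sum_jg_{ij}=\tilde f_i-f_i,\qquad\sum_ig_{ij}=0.$$

Let $\kappa=1/(4A)$ and $c_{ij}=\kappa\int\chi_jf_i$. Then $\sum_jc_{ij}=\kappa$, and $\kappa f_i/A\le c_{ij}\le2\kappa Af_i$ on $W_j$. It follows that $r_i=f_i-2\sum_jc_{ij}u_j$ is nonnegative, and that

$$g_{ij}=t_0\,c_{ij}u_j\psi_{ij},\qquad t_0=16A^2\eta,\quad|\psi_{ij}|\le1 .$$

We may assume $t_0\le1$. Splitting off components that do not depend on the label resembles the blanket decomposition of Balle, Bell, Gascón and Nissim (2019).

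For $0\le t\le1$, let each index $i$ independently produce a record of one of three kinds.

* Kind I: with probability $c_{ij}$, draw $x$ from $u_j(1+t\psi_{ij})$ and record $(j,x)$.
* Kind II: with probability $c_{ij}$, draw $x$ from $u_j$ and record $x$ but not $j$.
* Kind III: otherwise, draw $x$ from the normalized $r_i$ and record it.

Let $\mathbb F_t$ be the law of the records and their kinds, listed in uniformly random order. The value $x$ has density $f_i$ when $t=0$ and $\tilde f_i$ when $t=t_0$. By Pinsker's inequality it suffices to prove

$$\mathrm{KL}(\mathbb F_t\|\mathbb F_0)\le3t^2\,\mathrm{KL}(\mathbb F_1\|\mathbb F_0),\qquad \mathrm{KL}(\mathbb F_1\|\mathbb F_0)\le C_A(D+\log m).\tag{3.1}$$

*The first inequality.* Let $Z$ list the values $x$ of the records of kind I, and let $B$ be all the other recorded information. The law of $B$ does not depend on $t$. Under $\mathbb F_0$, given $B$, the coordinates of $Z$ are independent and uniform on their windows.

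One obtains $\mathbb F_t$ from $\mathbb F_1$ by keeping each coordinate of $Z$ with probability $t$ and otherwise redrawing it uniformly. Under $\mathbb F_1$, given $B$ and the preceding coordinates, the next coordinate has a density $u_j(1+\psi)$ with $|\psi|\le1$. After redrawing, its density is $u_j(1+t\psi)$, and

$$\mathrm{KL}\big(u_j(1+t\psi)\,\|\,u_j\big)\le t^2\int\psi^2u_j\le3t^2\,\mathrm{KL}\big(u_j(1+\psi)\,\|\,u_j\big).$$

Conditioning on the redrawn past instead of the original past can only decrease the expected divergence. The chain rule now gives the first inequality.

*The second inequality.* Write $B=(B',B'')$, where $B''$ lists the values of kind II. Under $\mathbb F_1$,

$$\mathrm{KL}(\mathbb F_1\|\mathbb F_0)=E\,\mathrm{KL}\big(\mathcal L(Z\mid B')\,\|\,\text{uniform}\big)+I(Z;B''\mid B').\tag{3.2}$$

Every index has the same probability $\kappa$ of kind II. Hence, given the positions of the records of kind II, the labels of the other $M$ records form a sample without replacement. Such a record with label $i$ has a density $a_i\le C_A$ on a disjoint union of intervals of total length at most $3D$.

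Let $\bar a=m^{-1}\sum a_i$. Because $\sum_ig_{ij}=0$, the vector $Z$ is conditionally uniform under $\bar a^{\otimes M}$. So the first term of (3.2) is at most the expected divergence of these $M$ records from $\bar a^{\otimes M}$.

Apply the chain rule and condition on the labels already used, as in Stam (1978). The $k$th record then has as its density the average of $m-k+1$ randomly chosen $a_i$. Its expected $\chi^2$ divergence from $\bar a$ is at most

$$\frac1{m-k+1}\int\frac{m^{-1}\sum a_i^2}{\bar a}\le\frac{C_AD}{m-k+1}.$$

Since $m-M$ is binomial$(m,\kappa)$, the first term of (3.2) is at most $C_AD\,E\{m/(m-M+1)\}\le C_AD/\kappa$.

For the second term, let $N_j$ count the records of kind II drawn from $u_j$, and let $X_j$ count those that fall in $[j-1,j]$. Then $(Z,B')\to N\to X\to B''$ is a Markov chain. The term is therefore at most $I(N;X)=H(X)-H(X\mid N)$.

Put $\bar c_j=\sum_ic_{ij}=EN_j$. For $j<D$ we have $\operatorname{Var}X_j\le EX_j\le C_A\bar c_j$. An integer variable with variance $v$ has entropy at most $\frac12\log(1+v)+C$. Thus

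$$H(X)\le\tfrac12\sum_{j<D}\log(1+\bar c_j)+C_AD+\log(m+1).$$

Given $N$, the vector $X$ determines, successively from the left, how many draws fell in the left half of each window. These numbers are independent binomial$(N_j,\frac12)$ variables, whose atoms are at most $(1+N_j)^{-1/2}$. Moreover $E(1+N_j)^{-1}\le\int_0^1e^{-\bar c_jv}dv\le\min(1,1/\bar c_j)$. By Jensen's inequality,

$$H(X\mid N)\ge\tfrac12\sum_{j<D}E\log(1+N_j)\ge\tfrac12\sum_{j<D}\log\max(1,\bar c_j).$$

Subtracting the last two displays completes (3.1). □

## 4. Estimating the sums of the densities

Return to the setting of Section 2.3. Assign the indices independently and uniformly to three groups $S,S',S''$. This can be done without labels, by assigning the observations themselves. Say that a group has type $e$ if its observations have densities $f^e_{\mu_i}$. Put

$$w=1+\sum_{i=1}^mf^0_{\mu_i}.$$

**LEMMA 3.** *Let $S'$ and $S''$ have known types. For each function $h$ in (2.3) there is an estimator $\hat h$, based on the unlabelled samples from these two groups, such that*

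$$E\,1_{\mathcal E}\int_0^D\Big(\hat h-\sum_{i\in S}h_{\mu_i}\Big)^2\frac{dx}{w}\le C\varepsilon^2 .$$

*The event $\mathcal E$ is determined by $S''$ and its observations, and has probability at least $1-C\varepsilon^2$.*

The group $S''$ gives a rough estimate of $w$. This is used to design a linear estimator, which is then applied to $S'$. The construction is in Appendix B.

## 5. Proof of Theorem 1

It remains to prove Proposition 1. Following the sample-splitting method of Nussbaum (1996), we change the type of one group at a time and use the other two for estimation. It suffices to show that each of the three changes, in either direction, costs at most $C\varepsilon$.

Condition on the assignment to groups, and suppose that $S$ is not empty. For $i\in S$, let $f_i$ be the present density and $b_i$ the desired one. Put

$$\bar f=\sum_Sf_i,\qquad\bar d=\sum_S(b_i-f_i),\qquad\bar F(x)=\int_0^x\bar d .$$

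### 5.1. A kernel that uses the true sums

Let $\bar g_j=\bar d\chi_j+\bar F\chi_j'$ and

$$J(x,x')=\sum_j\big\{u_j(x)\bar g_j(x')-u_j(x')\bar g_j(x)\big\}.$$

This function is antisymmetric, vanishes for $|x-x'|>2$, and satisfies $\int J(x,x')\,dx=\bar d(x')$. By (2.5), for an absolute constant $C_1$,

$$r(x,x'):=J(x,x')_+/\bar f(x)\le C_1\eta(x).$$

Let $T_r$ move a point at $x$ to $dx'$ with probability $r(x,x')\,dx'$, and otherwise leave it in place. Then

$$(fT_r)(x')=f(x')+\int\{f(x)r(x,x')-f(x')r(x',x)\}\,dx,\tag{5.1}$$

so that $\bar fT_r=\sum_Sb_i$.

Put $d_i=f_iT_r-b_i$ and $F_i(x)=\int_0^xd_i$. Since moves have length at most 2, (2.5) gives

$$|d_i|+|F_i|\le C\eta\,b_i,\qquad\sum_Sd_i=0.$$

### 5.2. Summing over ranges of counts

We claim that

$$\|[f_iT_r]-[b_i]\|\le C\varepsilon.\tag{5.2}$$

Let $D_k=2^k\lceil\sqrt{\lambda L}\rceil$ for $k\ge0$. Let $\omega_k$ equal 1 up to $D_k-1$, equal 0 beyond $D_k$, and be linear in between. Put $\omega_{-1}=0$. The densities $b_i^k=b_i+(F_i\omega_k)'$ lie between $b_i/2$ and $2b_i$. They pass from $b_i$ to $f_iT_r$ in $O(L)$ steps.

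The increments $e_i=b_i^k-b_i^{k-1}$ sum to zero over $i$. They and their indefinite integrals vanish beyond $D_k$ and are bounded by $CL^2D_k^{-1}b_i$. We show that

$$\|[b_i^k]-[b_i^{k-1}]\|\le CL^2D_k^{-1/2}+Cn^{-8}.\tag{5.3}$$

If $3D_k\ge D$, this is Lemma 2.

Otherwise, call $i$ *near* if $x_{\mu_i}\le2D_k$, and *far* if not. Since $D_k\ge L^4$, a near density has mass $O(\tau)$ beyond $3D_k$, and a far density is $O(\tau/D)$ on $[0,D_k]$. Changing all the far densities therefore costs $O(m\tau)$.

If there are near indices, condition each of their densities $b_i^{k-1}$ on $[0,3D_k]$, and mix in the uniform law on that interval with weight $n\tau$. Perturb each resulting density by its own $e_i$, and perturb one of them by $\sum_{\rm far}e_l$ as well. These perturbations sum to zero. They satisfy condition 2 of Lemma 2 with constant $CL^2/D_k$, because the added uniform component absorbs the far sum. Lemma 2 now applies on $[0,3D_k]$, and the modifications cost $O(mn\tau)$. This proves (5.3).

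Summing the geometric series in (5.3) gives (5.2).

### 5.3. Substituting the estimates

Lemma 3 gives estimates of $\bar f,\bar d,\bar F$, and hence an estimate $\hat J$. Define $\hat r=\min\{C_1\eta(x),\hat J_+/\hat f(x)\}$ where $\hat f(x)>0$, and $\hat r=0$ elsewhere. The actual kernel applies $T_{\hat r}$ independently to each observation in $S$.

Given the other two groups, (5.1) and (2.5) bound the squared Hellinger distance between $\prod f_iT_{\hat r}$ and $\prod f_iT_r$ by

$$\sum_S\int\frac{(f_iT_{\hat r}-f_iT_r)^2}{f_iT_r}\le C\iint_{|x-x'|\le2}\bar f(x)(\hat r-r)^2.\tag{5.4}$$

Considering separately $\hat f\ge\bar f/2$ and $\hat f<\bar f/2$, we find

$$|\hat r-r|\le C\min\Big\{\eta,\ \frac{|\hat J-J|+\eta|\hat f-\bar f|}{\bar f}\Big\}.$$

The last integrand in (5.4) is therefore at most

$$C\,\frac{(\hat J-J)^2+\eta^2(\hat f-\bar f)^2}{w}+C\eta^2w\,1\{\bar f<w/12\}.$$

By Lemma 3, the first term has expected integral at most $C\varepsilon^2$ on $\mathcal E$.

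Over the random assignment, $E\bar f\ge(w-1)/6$ and $\operatorname{Var}\bar f\le Cw$. Chebyshev's inequality gives $wP\{\bar f<w/12\}\le C$. So the second term also has expected integral at most $C\varepsilon^2$.

Using $\hat r$ in place of $r$ thus costs at most $C\varepsilon+P(\mathcal E^c)$. Together with (5.2), this proves Proposition 1 and Theorem 1. □

## 6. Proof of Theorem 2

In this section $\lambda=n/m\le n^{1/4}$. Suppose first that $\lambda\ge C_2L$, where $C_2$ is a large constant depending on $R$. Put

$$\Lambda=\min(L,\lambda^{1/7}),\qquad\eta=\Lambda^{3/2}\lambda^{-1/2},\qquad N=\lceil e^{\Lambda/3}\rceil,\qquad\gamma=1/200 .$$

Then $\Lambda\to\infty$ and $\lambda\le e^{\Lambda/4}$ for large $n$. We must prove a lower bound $c(\Lambda^7/\lambda)^{1/4}$.

### 6.1. One cluster of cells

Let $G_0$ be the standard normal law conditioned on $|t|\le5\sqrt\Lambda$. We perturb it by Hermite polynomials, as Kim (2014) and Polyanskiy and Wu (2021) did to obtain lower bounds for normal mixtures.

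**LEMMA 4.** *There is a vector of functions $g=(g_1,\dots,g_d)$, with $c\Lambda\le d\le\Lambda$, $\int g\,dG_0=0$ and $|g|\le e^{\gamma\Lambda}$ on the support of $G_0$, that has the following property. Let $2\sqrt\lambda\le\mu_0\le C\sqrt\lambda$, draw $t$ from $G_0$, and draw $y$ from $q_{\mu_0+t}$ or from $p_{\mu_0+t}$. The respective covariance matrices of $\ell(y)=E[g(t)\mid y]$ satisfy*

$$\mathcal I_Q=I_d+O(e^{-\Lambda}),\qquad\mathcal I_P\preceq(1-c\eta)I_d .$$

The proof is in Appendix C.

Draw $\vartheta$ from $\mathcal N(0,I_d)$ conditioned on $|\vartheta|\le\Lambda^2$. Form a cluster of $N$ cells with parameters $\mu_0+t_i$, where the $t_i$ are drawn independently from

$$(1+N^{-1/2}\vartheta^Tg)\,G_0 .$$

In either model, the observations are i.i.d. given $\vartheta$. Their density is $1+N^{-1/2}\vartheta^T\ell$ relative to the law at $\vartheta=0$. Call an estimate a *success* if $|\hat\vartheta-\vartheta|^2\le d/2$.

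Put $Z=N^{-1/2}\sum\ell(y_i)$. By Bernstein's inequality, outside an event of probability $e^{-\Lambda}$,

$$|Z|\le C\Lambda^{3/2},\qquad\Big\|N^{-1}\sum\ell(y_i)\ell(y_i)^T-\mathcal I\Big\|\le N^{-1/2}e^{3\gamma\Lambda}.$$

Taylor expansion then shows that the log likelihood is

$$\vartheta^TZ-\tfrac12\vartheta^T\mathcal I\vartheta+O(e^{-\Lambda/7}),$$

uniformly for $|\vartheta|\le\Lambda^2$. The posterior is therefore within $O(e^{-\Lambda/7})$ in total variation of a normal law with covariance $(I_d+\mathcal I)^{-1}$. This error is $o(\eta)$.

By Anderson's inequality, a ball has the largest normal probability when it is centered at the mean. The best success probabilities in the two models thus satisfy

$$s_Q\ge P\{\chi_d^2\le d\}-o(\eta),\qquad s_P\le P\{\chi^2_d\le d(1-c\eta/2)\}+o(\eta).$$

Since $\eta\sqrt d\to0$, there are numbers $s_-,s_+\to\frac12$, independent of $\mu_0$, with

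$$s_P\le s_-<s_+\le s_Q,\qquad s_+-s_-\asymp\eta\sqrt\Lambda.\tag{6.1}$$

### 6.2. Many clusters

Fix $b>0$ with $(1+3b)^2<R$. Place $M\asymp\sqrt{\lambda/\Lambda}$ independent clusters at centers spaced $40\sqrt\Lambda$ apart in $[2\sqrt\lambda(1+b),\,2\sqrt\lambda(1+2b)]$. They occupy $MN=o(m)$ cells.

Give all the other cells a common nonrandom mean, chosen so that $n'=\sum\mu_i^2/4$ has expectation $n$. This common mean is $\lambda(1+o(1))$, so $\theta_i=\mu_i^2/(4n')$ defines a point of $\Theta_R$.

The clusters are independent, and so $E(n'-n)^2\le MN\lambda e^{3\gamma\Lambda}$. Normalizing the total from $n'$ to $n$ changes both the Poisson and the normal law by at most $C|n'-n|/\sqrt n$ in total variation. Since $n\ge e^\Lambda$, the expectation of this error is at most

$$C\lambda^{3/4}e^{-\Lambda/3+2\gamma\Lambda}=o(\lambda^{-1/4}).$$

By this and (2.1), we may compare the unnormalized independent models at a cost of $O(\lambda^{-1/4})$.

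As in Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018), the objective is to obtain at least a specified number of successes. In the unlabelled normal experiment, (2.2) shows that every observation can be assigned to its cluster, or to the remaining cells, except with probability $O(e^{-\Lambda})$. This is where $\lambda\ge C_2L$ is used. Up to that error, one can make the number of successes stochastically larger than binomial$(M,s_+)$.

In the Poisson experiment, reveal all the labels. The posterior is then a product over the clusters. It is optimal to maximize each posterior success probability separately, and the resulting successes are independent. So every rule has a number of successes that is stochastically smaller than binomial$(M,s_-)$.

Set the required number at $\lceil Ms_-\rceil$. As a function of its success parameter, the binomial tail has derivative at least $c\sqrt M$ within $O(M^{-1/2})$ of $s_-$. By (6.1),

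$$\sqrt M(s_+-s_-)\asymp(\Lambda^7/\lambda)^{1/4}\le1.$$

Therefore

$$\delta(\mathcal P^\circ,\mathcal Q^\circ)\ge c(\Lambda^7/\lambda)^{1/4}-O(\lambda^{-1/4}),$$

which is the required bound.

### 6.3. Small expected counts

Suppose now that $\lambda<C_2L$. Fix $a>0$ small in terms of $R$ and $C_2$. We test the uniform vector against a prior under which the means are independent. Each mean equals $\lambda(1+a)$ or $\lambda(1-a)$ with probability $\kappa/2$ each, and $\lambda$ otherwise.

Write the likelihood ratio for one cell as $1+\kappa\ell$, and put $b_\pm=2\sqrt\lambda(\sqrt{1\pm a}-1)$. The null variances of $\ell$ in the two models are

$$v_P=\cosh(\lambda a^2)-1,\qquad v_Q=\sum_{k\ge1}\frac1{k!}\Big(\frac{b_+^k+b_-^k}2\Big)^2 .$$

The term $k=1$ gives $v_Q\ge c\lambda$. Since $(b_+^2+b_-^2)/2\ge\lambda a^2(1+5a^2/16)$, the even terms give

$$v_Q\ge\cosh\{\lambda a^2(1+5a^2/16)\}-1 .$$

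The multinomial can be reproduced with error $o(1)$ from Poisson counts whose means are inflated by the factor $1+n^{-1/4}$. After this inflation we still have $v_Q\ge(1+a^2/4)^2v_P$.

Choose $\kappa$ so that $m\kappa^2v_Q=1$. Then $\kappa=O(n^{-1/2})$. Normalizing the means to sum to $n$ gives a point of $\Theta_R$, at an expected cost of $O(\sqrt{\kappa\lambda})=o(1)$.

In both models $E\ell^4\le C\lambda e^{8\lambda a^2}\le C\lambda n^{1/10}$, so $m\kappa^4E\ell^4\to0$. Along any subsequence on which $m\kappa^2v\to\sigma^2$, Lyapunov's theorem shows that the log likelihood ratio tends to $\mathcal N(-\sigma^2/2,\sigma^2)$. The total variation between the hypotheses then tends to $2\Phi(\sigma/2)-1$. The likelihood ratios are symmetric, so removing the labels does not change it.

Here $\sigma=1$ in the normal model and $\sigma\le(1+a^2/4)^{-1}$ in the Poisson model. A kernel cannot increase total variation. Hence $\delta(\mathcal P^\circ,\mathcal Q^\circ)\ge c$. □

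## 7. Applications to symmetric problems and to mixtures

The first application concerns the original, labelled experiments.

**COROLLARY 2.** *Let $n\ge2$, and let $\Theta$ be a permutation-invariant set of probability vectors with $n\min\theta_i\ge\lambda$. Consider a loss with values in $[0,1]$ that, for each fixed action, is unchanged when $\theta$ is permuted. The minimax risks in $\mathcal P$ and $\mathcal Q$ differ by at most $C(\log^7n/\lambda)^{1/4}$.*

PROOF. Label an unlabelled sample at random and apply any labelled procedure. The resulting risk is the average of that procedure's risks over the permutations of $\theta$. So the labelled and unlabelled minimax risks agree in each model, and Theorem 1 applies. □

The loss may depend on $n$. For example, it may be the indicator that an estimate of entropy misses by more than a prescribed amount, however small. When $\lambda/\log^7n\to\infty$, the limiting optimal error probability, and not only the rate, is therefore the same in the two models.

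**COROLLARY 3.** *Let $n\ge2$ and $m\le n$, and let $G$ range over all distributions on $[\lambda,n]$. The experiments of $m$ i.i.d. observations from $\int\mathrm{Poisson}(\nu)\,G(d\nu)$ and from $\int\mathcal N(2\sqrt\nu,1)\,G(d\nu)$ are within distance $C(\log^7n/\lambda)^{1/4}$.*

PROOF. Average the bound of Proposition 1 over $\nu\sim G^{\otimes m}$. The multiset is sufficient in an i.i.d. experiment. □

# APPENDIX

## A. Proof of Lemma 1

Write $y^2/4=k+\alpha$, with $k$ an integer and $0\le\alpha<1$, and put $t=\mu-y$. Then

$$p_\mu(y)=\frac y2\,e^{-\mu^2/4}\frac{(\mu^2/4)^k}{k!}.$$

Stirling's formula gives

$$\log\frac{p_\mu(y)}{q_\mu(y)}=\frac{y^2}2\Big\{\log\Big(1+\frac ty\Big)-\frac ty+\frac{t^2}{2y^2}\Big\}-2\alpha\log\Big(1+\frac ty\Big)+O(y^{-2}),$$

where the last term does not depend on $t$. On the complex disc $|t|\le\Lambda$, the function $p_\mu(y)/q_\mu(y)-1$ is therefore analytic and bounded by $C(1+|t|^3)/y$. For $|t|\le1$ it equals $t^3/(6y)-2\alpha t/y+O(y^{-2})$.

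Let $P_y$ be its Taylor polynomial of degree $\lfloor\Lambda\rfloor$ in $s=t/\sqrt\Lambda$. Cauchy's estimates on $|t|=1$ and $|t|=\Lambda$ give the stated bounds on the coefficients. They also give a remainder of at most $e^{-50\Lambda}$ for $|s|\le10$.

For $|s|\ge10$, each of $q_\mu(y)$, $P_y(s)q_\mu(y)$ and $p_\mu(y)$ is

$$O\big(e^{-50\Lambda-(|t|-10\sqrt\Lambda)}\big).$$

For the polynomial term, use $|P_y(s)|\le(|s|/10)^\Lambda$. For $p_\mu(y)$, use its log-concavity in $\mu$ and its values at $s=0,\pm10$. This proves the first expansion, both uniformly and in $L^1(d\mu)$.

Next, differentiation gives

$$\tilde p_\mu:=-\partial_\mu\int_0^yp_\mu=p_\mu(y)\Big\{\alpha\frac\mu y+(1-\alpha)\frac{4k}{\mu y}\Big\}.$$

Extended by zero to $\mu<0$, this is a probability density in $\mu$, as is $q_\mu(y)$. The preceding argument applies to each of its two terms. It gives a polynomial $\tilde P$, with the same general bound on its coefficients, such that

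$$\tilde p_\mu-q_\mu(y)=\tilde P(s)\varphi(t)+O(e^{-40\Lambda})\quad\text{in }L^1(d\mu).$$

In particular, $\int\tilde P(s)\varphi(t)\,dt=O(e^{-40\Lambda})$.

Integrate from $\mu$ to infinity. Integration by parts turns the term $s^j\varphi(t)$ into

$$\Lambda^{-1/2}\varphi(t)\Big\{s^{j-1}+\frac{j-1}\Lambda s^{j-3}+\cdots\Big\}+\{1-\Phi(t)\}\int_{\mathbb R}s^j\varphi .$$

All the coefficients in the first braces are at most one, because $j\le\Lambda$. The terms containing $1-\Phi$ sum to $O(e^{-40\Lambda})$. The remaining terms define $P_y^*$, whose coefficient of $s^l$ is bounded by the sum of the absolute coefficients of $\tilde P$ above degree $l$. □

## B. Proof of Lemma 3

### B.1. A preliminary weight

Let $N_j$ count the observations from $S''$ in $[j-1,j)$. With $a=1+\log A$, define on $\mathbb R$

$$\hat w(x)=\max\Big\{1,\ \max_jN_je^{-a|x-j|}\Big\},\qquad u=\tfrac12\log\hat w .$$

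The function $u$ has compact support, is $C$-Lipschitz, and satisfies $0\le u\le L/2$.

Each $N_j$ is a sum of independent indicators, and $1+EN_j\asymp w(j)$. Chernoff bounds give $EN_j^4\le Cw(j)^4$ and $E(1+N_j)^{-4}\le Cw(j)^{-4}$. On $[0,D]$, put

$$V=w/\hat w,\qquad V^*(x)=\sup_{v\in[0,D]}\frac{V(v)}{(1+|v-x|)^{1/2}}.$$

By (2.5), $w(j)\le A^{1+|x-j|}w(x)$, and $V$ varies by a bounded factor on unit intervals. Bounding the maxima by sums, we obtain

$$EV(x)^{-4}+EV^*(x)^4\le C.\tag{B.1}$$

Let $\Pi_t$ be the Poisson kernel of the upper half-plane, and set

$$\rho(x)=1+\sup_{t\ge1/L}t^{-1}|\Pi_t*u(x)-u(x)|.$$

Since $|u(x+v)-u(x)|\le\min(C|v|,L)$, we have $|\Pi_t*u-u|\le Ct\log(2+L/t)$. Thus

$$\rho\le C\log L,\qquad\Pi_t*u\le u+\rho t+C\quad\text{for all }t>0.\tag{B.2}$$

On average $\rho$ is bounded: for every interval $I$ of length $L$,

$$\int_I\rho^{14}\le CL.\tag{B.3}$$

To prove this, multiply $u$ by a piecewise linear cutoff that equals one on the concentric interval $3I$ and vanishes outside $5I$. The product $u_I$ is $C$-Lipschitz, and $u-u_I$ contributes $O(1)$ to $\rho$ on $I$. Up to sign, $\partial_t(\Pi_t*u_I)$ is the Poisson integral of the Hilbert transform of $u_I'$. The Hilbert transform and the Poisson maximal operator are bounded on $L^{14}(\mathbb R)$ [Stein (1970), Chapters II and III]. Since $\int|u_I'|^{14}\le CL$, (B.3) follows.

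### B.2. A reproducing formula

Let $\Omega$ be analytic in the upper half-plane with $\operatorname{Re}\Omega(x+it)=\Pi_t*u(x)$. Then $e^{-\Omega}$ is bounded and has boundary modulus $\hat w^{-1/2}$. For $\operatorname{Im}z>0$ and real $v$, put

$$k_z(v)=\frac{\exp\{10i(v-z)+\Omega(z)-\Omega(v)\}}{2\pi i(v-z)},\qquad k_{\bar z}=\overline{k_z}.$$

Let $\phi_\mu^\flat$ be $\phi_\mu$ with its Fourier transform cut off outside $[-10,10]$. The function $e^{10iz-\Omega(z)}\phi_\mu^\flat(z)$ belongs to the Hardy space $H^2$. Cauchy's formula gives

$$\int k_z\phi_\mu^\flat=\phi^\flat_\mu(z).$$

The transform of $\phi_\mu$ has modulus $e^{-L\xi^2/2}$. Hence, with $f_\mu^0$ extended by zero,

$$\|f^0_\mu-\phi_\mu^\flat\|_2\le Cn^{-10},\qquad|\phi_\mu(z)-\phi_\mu^\flat(z)|\le Cn^{-30}\quad\text{for }|\operatorname{Im}z|\le2L.\tag{B.4}$$

For $k\le L$ and $s=(x_\mu-x)/L$,

$$s^k\phi_\mu(x)=\frac{k!}{2\pi i}\oint_{|\zeta|=(k+1)/\rho(x)}e^{\zeta^2/(2L)}\phi_\mu(x+\zeta)\frac{d\zeta}{\zeta^{k+1}}.$$

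Define the real kernel $K_k(x,v)$ by replacing $\phi_\mu(x+\zeta)$ with $k_{x+\zeta}(v)$. On the circle, (B.2) gives

$$\big|e^{\zeta^2/(2L)}k_{x+\zeta}(v)\big|\le\frac{C^{k+1}}{|v-x-\zeta|}\Big(\frac{\hat w(x)}{\hat w(v)}\Big)^{1/2}.\tag{B.5}$$

Also $k!|\zeta|^{-k}\le\rho(x)^k$, and

$$\int_0^D\frac{V(v)\,dv}{|v-x-\zeta|^2}\le\frac{CV^*(x)(1+|\zeta|)^{1/2}}{|\operatorname{Im}\zeta|}.$$

The average of $|\operatorname{Im}\zeta|^{-1/2}$ over the circle is at most $C\rho(x)^{1/2}$. Minkowski's inequality therefore yields

$$\Big(\int_0^DK_k(x,v)^2\frac{w(v)}{w(x)}\,dv\Big)^{1/2}\le C^{k+1}\rho(x)^{k+1/2}\Big(\frac{V^*(x)}{V(x)}\Big)^{1/2}.$$

Put $K=\sum_kc_k(x)K_k$, with the coefficients of (2.4), and regard $K$ as an integral operator on $L^2([0,D],dx/w)$. Since $\rho=o(\sqrt L)$, the terms beyond $k=3$ decay geometrically. The Hilbert–Schmidt norm thus satisfies

$$E\|K\|_{\rm HS}^2=E\iint K(x,v)^2\frac{w(v)}{w(x)}\,dv\,dx\le CE\int\eta^2\rho^7\frac{V^*}V\le C\varepsilon^2.\tag{B.6}$$

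The last step uses Cauchy–Schwarz, (B.1) and (B.3), and the fact that $\eta$ varies by a bounded factor on intervals of length $L$.

By (B.4), (B.5) and $1\le\hat w\le n$, the error in $K_kf_\mu^0=s^k\phi_\mu$ is at most $C^{k+1}\rho^{k+1/2}n^{-19/2}$. Summing over $k$ gives

$$\sup_{\mu,x}|Kf_\mu^0(x)-h_\mu(x)|\le n^{-9}.\tag{B.7}$$

### B.3. Observations of either type

Let $K^\Delta$ be the operator constructed for $h=f^1-f^0$, and let $\mathcal E=\{\|K^\Delta\|_{\rm HS}\le\frac12\}$. By (B.6), $P(\mathcal E^c)\le C\varepsilon^2$. By (B.7),

$$(\mathrm{Id}+K^\Delta)f^0_\mu=f^1_\mu+O(n^{-9}).$$

If $S'$ has type 0, put $\tilde K=K$. If it has type 1, put $\tilde K=K(\mathrm{Id}+K^\Delta)^{-1}$ when the inverse exists, and $\tilde K=0$ otherwise. This definition does not involve $w$, because the weighted norm is equivalent to the ordinary $L^2$ norm.

On $\mathcal E$ the inverse exists and has norm at most 2, so $\|\tilde K\|_{\rm HS}\le2\|K\|_{\rm HS}$. If $e$ is the type of $S'$, then $\tilde Kf^e_\mu-h_\mu$ has norm at most $Cn^{-8}(1+\|K\|_{\rm HS})$.

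Let $\xi_i$ denote the observations, and set

$$\hat h(x)=\sum_{i\in S'}\tilde K(x,\xi_i).$$

Given $S''$ and its observations, each remaining index goes independently to $S$ or $S'$ with equal probabilities. So $\hat h(x)-\sum_Sh_{\mu_i}(x)$ is a sum of independent terms. On $\mathcal E$ its conditional mean has norm at most $Cn^{-7}(1+\|K\|_{\rm HS})$. Its conditional variance is at most

$$\sum_i\Big\{\int\tilde K(x,v)^2f^e_{\mu_i}(v)\,dv+h_{\mu_i}(x)^2\Big\}\le C\int\tilde K(x,v)^2w(v)\,dv+C\eta(x)^2w(x).$$

Divide by $w(x)$, integrate, and apply (B.6). □

## C. Proof of Lemma 4

Let $\mathrm{He}_k$ be the monic Hermite polynomials and put $\mathsf h_k=\mathrm{He}_k/\sqrt{k!}$. Let $K=\lfloor c_0\Lambda\rfloor$ for a small constant $c_0$. For each multiple $k$ of 3 in $[K/2,K-1]$, define

$$\psi_k=\frac{\mathsf h_k-\mathsf h_{k+1}}{\sqrt2},\qquad g_k=\frac{2^{k/2}\mathsf h_k-2^{(k+1)/2}\mathsf h_{k+1}}{\sqrt2}.$$

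For $0<\varrho\le\frac12$, Mehler's formula gives $\sum_{k\le K}\mathsf h_k(t)^2\le2\varrho^{-K}e^{\varrho t^2}$. Choosing first $\varrho$ and then $c_0$ small makes $|g|\le\frac12e^{\gamma\Lambda}$ for $|t|\le5\sqrt\Lambda$. The vector required in the lemma is $g-\int g\,dG_0$.

Let $\psi$ be a linear combination of the $\psi_k$ with unit norm, and let $g_\psi$ be the same combination of the $g_k$. All the estimates below are uniform in $\psi$.

*The untruncated normal model.* Let $t\sim\mathcal N(0,1)$ and $v=y-\mu_0\sim\mathcal N(t,1)$, and put $z=v/\sqrt2$. Then $z$ is standard normal and $E[g_\psi(t)\mid v]=\psi(z)$. In the rest of the proof, $E$ refers to this model.

Let $\mathsf a=z-\partial_z$, so that $\mathsf a\mathsf h_k=\sqrt{k+1}\,\mathsf h_{k+1}$. Differentiating the mixture density $j$ times gives

$$E[\mathrm{He}_j(t-v)g_\psi(t)\mid v]=(-\mathsf a/\sqrt2)^j\psi.\tag{C.1}$$

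Put $s=(t-v)/\sqrt\Lambda$. The expansion $x^j=\sum_l\binom j{2l}(2l-1)!!\,\mathrm{He}_{j-2l}(x)$ now shows that

$$\big\|E[s^jg_\psi(t)\mid v]\big\|_2\le2^j,\qquad j\le\Lambda.\tag{C.2}$$

*Truncation.* We restrict the calculation to $|v|\le5\sqrt\Lambda$, so that $|s|\le10$ on the support of $G_0$. By Lemma 1 and (2.2), the excluded values of $v$ have probability $O(e^{-6\Lambda})$ in both models. Since $|\ell|\le e^{\gamma\Lambda}$, they contribute $O(e^{-\Lambda})$ to the covariance.

On the retained range, $P\{|t|>5\sqrt\Lambda\mid v\}=O(e^{-6\Lambda})$. Gaussian hypercontractivity gives $\|g_\psi\|_8+\|\psi\|_8\le2\cdot14^{K/2}$, and $\|s^j\|_8\le8^{j/2}$ for $j\le\Lambda$. By Hölder's inequality, removing the truncations from the polynomial expectations below changes them by $O(e^{-\Lambda})$. The same is true of centering $g$. In particular, the variance in the normal model is $E\psi^2+O(e^{-\Lambda})$, which proves the assertion about $\mathcal I_Q$.

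*The Poisson model.* Divide the two mixtures $\int p_{\mu_0+t}\,dG_0$ and $\int p_{\mu_0+t}\,g_\psi\,dG_0$ by the $\mathcal N(\mu_0,2)$ density. Write the results as $1+e_0$ and $\psi+e_1$, and put $\beta=1/(12\sqrt2\,\mu_0)$.

By Lemma 1 and (C.2), only the cubic term of $P_y$ contributes at order $\eta$. Using (C.1), we obtain on the retained range

$$e_0=-\beta\,\mathrm{He}_3(z)+o(\eta)\quad\text{uniformly},\qquad e_1=-\beta\,\mathsf a^3\psi+o(\eta)\quad\text{in }L^2 .$$

Both are $O(\eta)$ in these norms. Up to the truncation error, the required variance is the expectation of $(\psi+e_1)^2/(1+e_0)$ over the retained range. It therefore equals

$$1-2\beta E[\psi\,\mathsf a^3\psi]+\beta E[\psi^2\mathrm{He}_3]+o(\eta).$$

Gaussian integration by parts gives

$$E[\psi\,\mathsf a^3\psi]=E\psi\psi''',\qquad E[\psi^2\mathrm{He}_3]=2E\psi\psi'''+6E\psi'\psi''.$$

So the variance is $1+6\beta E\psi'\psi''+o(\eta)$.

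Finally, $E\psi_k'\psi_l''=0$ for distinct multiples $k,l$ of 3, whereas

$$E\psi_k'\psi_k''=-\tfrac12k\sqrt{k+1}.$$

Since $k\ge K/2$ and $\beta\asymp\lambda^{-1/2}$, the variance is at most $1-c\eta$. □

## REFERENCES

BALLE, B., BELL, J., GASCÓN, A. and NISSIM, K. (2019). The privacy blanket of the shuffle model. In *Advances in Cryptology, CRYPTO 2019*. Springer.

BROWN, L. D., CARTER, A. V., LOW, M. G. and ZHANG, C.-H. (2004). Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Ann. Statist.* **32** 2074–2097.

BROWN, L. D. and ZHANG, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* **26** 279–287.

CAI, T. T. and LOW, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39** 1012–1041.

CARTER, A. V. (2002). Deficiency distance between multinomial and multivariate normal experiments. *Ann. Statist.* **30** 708–730.

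GOOD, I. J. (1953). The population frequencies of species and the estimation of population parameters. *Biometrika* **40** 237–264.

HAN, Y. and NILES-WEED, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

HAN, Y., NILES-WEED, J., SHEN, Y. and WU, Y. (2025). Besting Good–Turing: Optimality of non-parametric maximum likelihood for distribution estimation. Preprint.

JIANG, W. and ZHANG, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37** 1647–1684.

KIM, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli* **20** 1802–1818.

LE CAM, L. (1964). Sufficiency and approximate sufficiency. *Ann. Math. Statist.* **35** 1419–1455.

LIANG, Y. and HAN, Y. (2025). Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. Preprint.

LOW, M. G. and ZHOU, H. H. (2007). A complement to Le Cam's theorem. *Ann. Statist.* **35** 1146–1165.

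NUSSBAUM, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24** 2399–2430.

OUIMET, F. (2021). A precise local limit theorem for the multinomial distribution and some applications. *J. Statist. Plann. Inference* **215** 218–233.

POLYANSKIY, Y. and WU, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

RAY, K. and SCHMIDT-HIEBER, J. (2018). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Math. Stat. Learn.* **1** 101–170.

STAM, A. J. (1978). Distance between sampling with and without replacement. *Statist. Neerlandica* **32** 81–91.

STEIN, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton Univ. Press.

TEH, A. and POLYANSKIY, Y. (2023). Comparing Poisson and Gaussian channels (extended). arXiv:2306.16735.

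WU, Y. and YANG, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* **62** 3702–3720.
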